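# Optimal constraint sampling and sharp dimension-free PAC bounds for inverse reinforcement learning in continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of inferring a cost function from optimal behavior in discounted Markov decision processes with Lipschitz dynamics. Existing guarantees sample the constraints of a linear program and grow exponentially with the state dimension. We first fix the model and characterize the best distribution from which to sample. The number of constraints it needs is governed by a packing number of the occupancy measures, which also bounds every adaptive method from below. Next, for unknown dynamics and arbitrary state dimension, we show that the minimax number of calls to a generative model is $\exp((\kappa+o(1))\,d_A\log^2(1/\varepsilon))$, where $d_A$ is the action dimension, and we compute $\kappa$. Constraints sampled along random rollouts attain this rate. Finally, we find the exact constant when no basis for the value function is given. A basis lowers the constant if and only if $\gamma L<1$, where $\gamma$ is the discount factor and $L$ is the Lipschitz constant of the dynamics. For $L<1$ the saving can be exponential in the horizon.

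## 1 Introduction

A reinforcement learning agent is told what to do through a cost function. Good behavior is often easier to exhibit than to encode, and inverse reinforcement learning (IRL) asks for a cost under which the observed behavior is optimal [2]. This cost may be the object of study, as in models of human or animal decisions, or a means of reproducing the behavior. Many of the systems concerned have continuous states and actions, with far more state variables than actuators.

Kamoutsi, Schmitt-Förster, Sutter, Cevher and Lygeros [1] obtained finite-sample guarantees for such systems under a Lipschitz assumption. They expand the cost and the value function in finite bases, write inverse optimality as a semi-infinite linear program (LP), and keep a random sample of its constraints. Their sample size grows like $\varepsilon^{-d}$, where $d$ is the dimension of the state-action space. They leave open how the sampling distribution should be chosen, and whether a good choice, such as the expert's occupancy measure, avoids this growth [1, Remark 4.1]. Two broader questions lie behind this one. How many samples does any method need? Does the LP save anything over solving the forward problem?

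**Contributions.** We answer these questions in the Lipschitz model of [1], without assuming transition densities, coverage or regularization.

We begin with a fixed model. Let $M(\varepsilon)$ be the largest number of disjoint Lipschitz bumps such that, for each bump, some policy collects value $\varepsilon$ from it. We construct a sampling distribution under which $\tilde O(n\,M(\varepsilon/C))$ constraints suffice for every basis of size $n$, with $C$ depending only on $L$. Conversely, any adaptive method must inspect $M(9\varepsilon)/12$ constraints, provided $M(9\varepsilon)\ge2/\varepsilon$ (Theorem 3.1).

Our main result, Theorem 4.1, concerns unknown dynamics and unrestricted state dimension. The minimax number of simulator calls is
$$\exp\big((\kappa+o(1))\,d_A\log^2(1/\varepsilon)\big),$$
with the following constants.

| | $\gamma L<1$ | $\gamma L\ge1$ |
|---|---|---|
| Value basis given, $\kappa=\kappa_{\rm LP}$ | $\dfrac1{2\log(1/(\gamma^2L))}$ | $\dfrac{\log L}{2\log^2(1/\gamma)}$ |
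| No value basis, $\kappa=\kappa_{\rm DP}$ | $\dfrac1{2\log(1/\gamma)}$ | $\dfrac{\log L}{2\log^2(1/\gamma)}$ |

Thus the state dimension can be removed from the bound, but no dimension-free bound is polynomial in $1/\varepsilon$. The second row is also the complexity of the forward problem. The LP therefore has a smaller exponent than a single basis-free forward solve exactly when $\gamma L<1$.

**Related literature.** Sample complexity bounds for IRL are known for tabular [3] and linear [4] models. Dexter et al. [5] treat continuous states with finitely many actions, and regard exponential scaling in the dimension as unlikely to be avoidable without more structure. Recent work gives fast rates in the number of demonstrations for entropy-regularized IRL [6] and for one-step inverse optimization [7], and consistency for occupation-measure methods [8]. These works do not determine the number of simulator calls in the model of [1].

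Scenario theory [9, 10] takes the sampling distribution as given. For the forward LP, de Farias and Van Roy [11] use a distribution built from an unknown optimal policy. Coverability [12, 13] optimizes over distributions, but it compares densities. It gives no information when occupancy measures are mutually singular, which is common with continuous actions.

For the forward problem, Chow and Tsitsiklis [14] established the curse of dimensionality in fixed dimension. Dimension-free upper bounds of the form $\exp(O(\log^2(1/\varepsilon)))$ follow from sparse sampling [15] after discretizing the actions, and appear for deterministic Lipschitz systems in [16]. With finitely many actions a polynomial bound holds [17]. The preprint [18] studies when noise makes local planning cheaper. To our knowledge, the matching lower bounds, the two constants and their separation are new.

Three ideas are borrowed. Proposition 3.2 is a Lipschitz version of the random coding argument that rounds a fractional channel code [19]. Proposition 4.3 uses the multilevel recursion of [17], with action grids that depend on the level. Appendix A follows the composition argument for sabotage complexity in [20].

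**Basic definitions and notations.** We write $\langle\mu,f\rangle=\int f\,d\mu$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and state-action pairs carry the metric $\|x-x'\|+\|a-a'\|$. The probability simplex in $\mathbb R^2$ is $\Delta$, and $e_j$ is a coordinate vector. Throughout,
$$g=\log(1/\gamma),\qquad\lambda=\log L,\qquad\ell=\log(1/\varepsilon).$$

## 2 Markov decision processes and the inverse linear program

**Continuous Markov decision process.** A model consists of a state space $\mathcal X$, an action space $\mathcal A$, a transition kernel $\mathsf P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. Put $\mathcal Y=\mathcal X\times\mathcal A$ and $\mathsf Pu(x,a)=\int u\,d\mathsf P(\cdot|x,a)$. We are given cost basis functions $c_1,\dots,c_{n_c}$ on $\mathcal Y$ and value basis functions $u_1,\dots,u_{n_u}$ on $\mathcal X$. Let $n=n_c+n_u$.

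**Assumption 2.1 (Lipschitz model).**

- (A1) $\mathcal X$ is a compact subset of a Euclidean space of any dimension, and $\mathcal A=[0,1]^{d_A}$.
- (A2) If $u$ is 1-Lipschitz, then $\mathsf Pu$ is $L$-Lipschitz.
- (A3) All basis functions are 1-Lipschitz and bounded by 1 in absolute value.

This assumption holds throughout. A bound other than 1 in (A3) only rescales $\varepsilon$.

**Occupancy measures.** Policies may be randomized and history dependent. The normalized occupancy measure of $\pi$ is $\mu^\pi=(1-\gamma)\sum_t\gamma^t\Pr^\pi[(x_t,a_t)\in\cdot\,]$, and that of the expert is $\mu^{\rm E}$. By telescoping, every bounded measurable $u$ satisfies
$$\langle\mu^\pi,u-\gamma\mathsf Pu\rangle=(1-\gamma)\langle\nu_0,u\rangle.\tag{1}$$
We measure the quality of a cost by the suboptimality of the expert,
$$\operatorname{gap}(c)=\sup_\pi\,\langle\mu^{\rm E}-\mu^\pi,c\rangle.$$
Up to the factor $2-\gamma$, this is the $\varepsilon$-inverse feasibility criterion of [1, Proposition 3.1].

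**The inverse program.** Let $\Theta$ be a nonempty compact convex set of pairs $\theta=(\alpha,\beta)$ with $\|\alpha\|_1,\|\beta\|_1\le1$. It carries the normalization that excludes trivial solutions, for instance the simplex constraints of [1, Section 4.3]. Define
$$c_\alpha=\sum_i\alpha_ic_i,\qquad u_\beta=\sum_j\beta_ju_j,\qquad f_\theta=c_\alpha-u_\beta+\gamma\mathsf Pu_\beta.$$
As in [1], the learner must return an *admissible* cost, meaning $c_\alpha$ with $(\alpha,\beta)\in\Theta$ for some $\beta$. The function $f_\theta$ is bounded by 3 and is $(2+L)$-Lipschitz. By (1),
$$\operatorname{gap}(c_\alpha)=\sup_\pi\,\langle\mu^{\rm E}-\mu^\pi,f_\theta\rangle.\tag{2}$$

The approximation error of the bases is
$$\varepsilon_0=\min_{\theta\in\Theta}\Big(\langle\mu^{\rm E},f_\theta\rangle-\min_{\mathcal Y}f_\theta\Big).$$
It vanishes when $\Theta$ represents a cost for which the expert is optimal, together with its optimal value function.

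**Sampling process.** The learner receives independent expert trajectories. It may also call a generative model, which returns a draw from $\nu_0$ or from $\mathsf P(\cdot|y)$ at any chosen $y\in\mathcal Y$. Given $y_1,\dots,y_N\in\mathcal Y$ and a tolerance $s$, the scenario program is
$$\min_{\theta\in\Theta,\ |t|\le3}\ \hat F(\theta)+t\quad\text{subject to}\quad\hat f_\theta(y_i)+t\ge-s,\quad i=1,\dots,N.\tag{SP}$$
Here $\hat F(\theta)$ and $\hat f_\theta(y_i)$ are estimates, linear in $\theta$, of $\langle\mu^{\rm E},f_\theta\rangle$ and $f_\theta(y_i)$. We call them *accurate* if their errors are at most $s$ for all $\theta\in\Theta$.

By (1), Hoeffding's inequality and a union bound over the basis functions, sample averages are accurate with probability $1-\delta$. This takes $O(s^{-2}\log(n/\delta))$ expert trajectories of length $O(\log(1/s)/(1-\gamma))$, and $O(s^{-2}\log(nN/\delta))$ calls at each $y_i$.

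## 3 Constraint sampling and characterization of optimal distributions

A violated constraint matters only to the extent that a policy can exploit it. The next definition makes this precise.

**Definition 3.1.** The *reach* of a bounded function $\varphi$ is $R(\varphi)=\sup_\pi\langle\mu^\pi,\varphi\rangle$. A *bump* is a 1-Lipschitz function $\varphi:\mathcal Y\to[0,1]$.

- $M(\varepsilon)$ is the largest number of bumps of reach at least $\varepsilon$ whose sets $\{\varphi>0\}$ are pairwise disjoint.
- A distribution $\mathbb P$ on $\mathcal Y$ is *$(\varepsilon,\eta)$-detecting* if $\mathbb P(\varphi>0)\ge\eta$ for every bump of reach at least $\varepsilon$.

A bump of reach $\varepsilon$ is positive on an open ball of radius $\varepsilon$. Hence $M(\varepsilon)\le1/\inf_y\mathbb P(B_\varepsilon(y))$ for every $\mathbb P$. The right side is the factor responsible for the growth $\varepsilon^{-d}$ in [1].

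Put $\Lambda=6+L$ and $B(\varepsilon,\delta)=(n+1)\log(150/\varepsilon)+\log(1/\delta)$.

**Proposition 3.1 (Detection suffices).** Let $\varepsilon,\delta\in(0,1)$ and $s=\varepsilon/6$. Draw $N\ge B(\varepsilon,\delta)/\eta$ independent points from an $(s/\Lambda,\eta)$-detecting distribution. With probability at least $1-\delta$, the following hold whenever the estimates are accurate:

1. Every feasible point of (SP) satisfies $\operatorname{gap}(c_\alpha)\le\hat F(\theta)+t+5s$.
2. Every optimizer satisfies $\operatorname{gap}(c_\alpha)\le\varepsilon_0+\varepsilon$.

*Proof.* For $\omega=(\theta,t)$ let $v_\omega=(-f_\theta-t)_+$. The map $\omega\mapsto v_\omega$ is 1-Lipschitz from the norm $\|\alpha\|_1+2\|\beta\|_1+|t|$ to the supremum norm. Its domain lies in a ball of radius 6, so it has an $(s/2)$-net with at most $(25/s)^{n+1}$ points. By a union bound, with probability at least $1-\delta$, the sample meets $\{v_{\omega'}>5s/2\}$ for every net point $\omega'$ for which this set has probability at least $\eta$.

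Let $\omega$ be feasible and let $\omega'$ be a nearest net point. Accuracy gives $v_\omega(y_i)\le2s$, so $v_{\omega'}(y_i)\le5s/2$ for all $i$. Therefore
$$\mathbb P(v_\omega>3s)\le\mathbb P(v_{\omega'}>5s/2)<\eta.$$
The function $(v_\omega-3s)_+/\Lambda$ is a bump, so its reach is below $s/\Lambda$. Thus $R(v_\omega)\le4s$, and (2) gives
$$\operatorname{gap}(c_\alpha)\le\langle\mu^{\rm E},f_\theta\rangle+t+R(v_\omega)\le\hat F(\theta)+t+5s.$$
For the second claim, take $\theta$ attaining $\varepsilon_0$ and $t=-\min f_\theta$. This point is feasible and has objective at most $\varepsilon_0+s$. ∎

Clearly no distribution is $(\varepsilon,\eta)$-detecting with $\eta>1/M(\varepsilon)$. Up to constants, disjoint bumps are the only obstruction.

**Proposition 3.2 (Packing and detection).** For every $\varepsilon\in(0,1]$ there is a finitely supported $(\varepsilon,\eta)$-detecting distribution with $\eta\ge1/(8M(\varepsilon/8))$.

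*Proof.* By the Arzelà–Ascoli theorem, the set of bumps of reach at least $\varepsilon$ contains a finite $(\varepsilon/4)$-net $\{\varphi_l\}$ for the supremum norm. Let $\psi_l=(\varphi_l-\varepsilon/4)_+$, and choose occupancy measures $\mu_l$ with $\langle\mu_l,\psi_l\rangle\ge\varepsilon/2$. Every bump of reach at least $\varepsilon$ is positive on one of the sets $\{\psi_l>0\}$.

Consider the zero-sum game in which one player chooses $y$, the other chooses $l$, and the payoff is $\mathbf 1\{\psi_l(y)>0\}$. It has finitely many distinct rows and columns, and its value $\eta$ is positive. The minimax theorem gives a finitely supported $\mathbb P$ and a distribution $\mathbb Q$ on indices such that
$$\mathbb P(\psi_l>0)\ge\eta\ \text{ for all }l,\qquad\mathbb Q\{l:\psi_l(y)>0\}\le\eta\ \text{ for all }y.$$
In particular $\mathbb P$ is $(\varepsilon,\eta)$-detecting.

Let $K=\lceil1/(4\eta)\rceil$, draw $l_1,\dots,l_K$ independently from $\mathbb Q$, and put
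$$\chi_i=\tfrac12\Big(\psi_{l_i}-\max_{j\ne i}\psi_{l_j}\Big)_+,$$
where an empty maximum is zero. These are bumps with disjoint positivity sets. Moreover,
$$0\le\psi_{l_i}-2\chi_i\le\psi_{l_i}\sum_{j\ne i}\mathbf 1\{\psi_{l_j}>0\}.$$
Given $l_i$, the right side has expectation at most $\psi_{l_i}/4$ at every point. Integrating against $\mu_{l_i}$ and applying Markov's inequality, we get $\langle\mu_{l_i},\chi_i\rangle\ge\varepsilon/8$ with probability at least $1/2$. For some outcome this holds for at least $K/2$ indices. Hence $M(\varepsilon/8)\ge K/2\ge1/(8\eta)$. ∎

The following elementary lemma is used in two of the lower bounds.

**Lemma 3.1.** Let $J$ be uniform on $\{1,2\}$, and let $S\subset\mathcal Y$ be an independent random set with $\Pr[y\in S]\le\eta$ for all $y$. Suppose that a learner's input does not depend on $(J,S)$, and that each query $y\notin S$ receives a default answer depending only on $y$. If the learner makes at most $N$ queries and returns $\alpha\in\Delta$ with $\Pr[\alpha_J<1/2]\ge3/4$, then $N\ge1/(2\eta)$.

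*Proof.* Run the learner on the default answers. This run is independent of $(J,S)$. With probability at least $(1-N\eta)/2$, it avoids $S$ and has $\alpha_J\ge1/2$. On that event it coincides with the true run, so $(1-N\eta)/2\le1/4$. ∎

**Theorem 3.1 (Optimal constraint sampling).** Fix a model, an expert and $\varepsilon,\delta\in(0,1)$.

1. There is a distribution, depending only on the model and $\varepsilon$, with the following property for all bases and all $\Theta$. With exact evaluations, tolerance $s=\varepsilon/6$ and $N\ge8M(\varepsilon/(48\Lambda))\,B(\varepsilon,\delta)$ sampled constraints, (SP) returns a cost of gap at most $\varepsilon_0+\varepsilon$ with probability at least $1-\delta$.
2. Suppose $M(9\varepsilon)\ge2/\varepsilon$. Consider an algorithm that knows the model, the expert and the numbers $\langle\mu^{\rm E},c_i\rangle$ and $\langle\nu_0,u_j\rangle$. Its only other access to the bases is by evaluating $(c_i,u_j,\mathsf Pu_j)_{i,j}$ at adaptively chosen points. If it achieves gap at most $\varepsilon$ with probability $3/4$ whenever $\varepsilon_0=0$, then it needs at least $M(9\varepsilon)/12$ evaluations in the worst case, already for $n_c=2$.

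*Proof.* The first part combines Propositions 3.1 and 3.2.

For the second, take $M=M(9\varepsilon)$ disjoint bumps $\varphi_i$ and occupancy measures $\mu_i$ with $\langle\mu_i,\varphi_i\rangle\ge27\varepsilon/4$. Let $k=\lfloor M/2\rfloor$. The existence of these bumps forces $9\varepsilon\le1$, so $k\ge8/(9\varepsilon)$ and $k\ge M/3$.

Order the bumps by increasing $\langle\mu^{\rm E},\varphi_i\rangle$, and draw $i$ uniformly from the first $k$. Since $\sum_j\varphi_j\le1$, at most $4/(9\varepsilon)\le k/2$ indices $j$ have $\langle\mu_i,\varphi_j\rangle>9\varepsilon/4$. Draw $j$ uniformly from the last $k$ indices with these removed. Choose $\tau\in[0,1]$ so that $\psi=(\tau\varphi_j-\varphi_i)/2$ satisfies $\langle\mu^{\rm E},\psi\rangle=0$. Then $\psi$ obeys (A3), and $\langle\mu_i,\psi\rangle\le-9\varepsilon/4$.

Let $c_J=\psi$ and $c_{3-J}=0$, let the value basis be zero, and let $\alpha$ range over $\Delta$. Then $\varepsilon_0=0$, all the given integrals vanish, and $\operatorname{gap}(c_\alpha)\ge9\varepsilon\alpha_J/4$. Success therefore requires $\alpha_J<1/2$. Each point lies in $S=\{\psi\ne0\}$ with probability at most $2/k$, so Lemma 3.1 gives $N\ge k/4\ge M/12$. ∎

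The distribution in the first part depends on the dynamics, and we do not claim that it is efficiently computable.

**Remark 3.1 (Selecting a cost that can be optimized).** Suppose the true cost $c_{\alpha^\star}$ and its value function are represented in $\Theta$. Let $K$ be the convex set of vectors $\alpha$ that extend to a feasible point of (SP) with objective at most $s$. On the event of Proposition 3.1, $K$ contains $\alpha^\star$, and for every $\pi$ the affine function $\alpha\mapsto\langle\mu^\pi-\mu^{\rm E},c_\alpha\rangle+\varepsilon$ is nonnegative on $K$.

By Minkowski's centroid inequality [21], a nonnegative affine function on a convex body of dimension at most $n_c$ is bounded by $n_c+1$ times its value at the centroid. Hence every $\tau$-optimal policy for the centroid cost is $((n_c+1)\tau+n_c\varepsilon)$-optimal for the true cost. Centroids of feasible reward sets are also studied in [22].

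## 4 Towards a sample complexity free of the state dimension

We now let the dynamics be unknown. Fix $\gamma$, $L>0$, $d_A\ge1$ and an upper bound, at least 4, on $n$. We consider two problems.

- (a) A value basis with $\varepsilon_0=0$ is given (Section 4.1).
- (b) No value basis is given, and the expert is optimal for some admissible cost (Section 4.2).

Let $N_{\rm LP}(\varepsilon)$ and $N_{\rm DP}(\varepsilon)$ be the respective minimax complexities. Each is the least $N$ for which some algorithm, on every instance, makes at most $N$ calls and returns an admissible cost of gap at most $\varepsilon$ with probability at least $3/4$. The lower bounds below allow any number of demonstrations. The upper bounds use $O(\varepsilon^{-2}\log n)$.

**Theorem 4.1 (Minimax sample complexity).** As $\varepsilon\to0$,
$$\frac{\log N_{\rm LP}(\varepsilon)}{d_A\,\ell^2}\to\kappa_{\rm LP}=\begin{cases}\dfrac1{2(2g-\lambda)},&\lambda\le g,\\[2mm]\dfrac\lambda{2g^2},&\lambda\ge g,\end{cases}
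\qquad\quad
\frac{\log N_{\rm DP}(\varepsilon)}{d_A\,\ell^2}\to\kappa_{\rm DP}=\frac{\max\{g,\lambda\}}{2g^2}.$$
The second limit also holds for the forward problem of estimating $\inf_\pi\langle\mu^\pi,c\rangle$ to accuracy $\varepsilon$, for a known cost satisfying (A3).

The proof consists of four propositions. We will use the elementary identity
$$\kappa_{\rm LP}=\max_{0\le\tau\le1/g}\big(\tau-(g-\lambda/2)\tau^2\big),\tag{3}$$
where the maximum is attained at $\tau=1/\max\{g,2g-\lambda\}$.

### 4.1 The case of a given value basis

Let $\mathbb P_H$ be the law of $(x_T,a_T)$ when $T$ is uniform on $\{0,\dots,H-1\}$, $x_0\sim\nu_0$, and all actions are independent and uniform. One draw costs at most $H$ calls.

**Proposition 4.1 (Random rollouts).** Let $\varepsilon\in(0,1)$, $H=\lceil\log(3/\varepsilon)/g\rceil$ and $\bar\ell=\log(3H^2\sqrt{d_A}/\varepsilon)$. Then $\mathbb P_H$ is $(\varepsilon,\varepsilon/(3HG))$-detecting, where
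$$\log G=d_A\big(\kappa_{\rm LP}\bar\ell^2+(1+g\kappa_{\rm LP})\bar\ell\big).$$

*Proof.* Fix a bump $\varphi$ and $T<H$. Define
$$\varphi_0=\varphi,\qquad\psi_k(x)=\max_a\varphi_k(x,a),\qquad\varphi_{k+1}=\mathsf P\psi_k.$$
By (A2), $\varphi_k$ and $\psi_k$ are $L^k$-Lipschitz. Backward induction gives $\mathbb E^\pi\varphi(x_T,a_T)\le\langle\nu_0,\psi_T\rangle$ for every policy.

Let $U_k(x)$ be the expectation of $\varphi(x_k,a_k)$ under uniform actions, starting from $x$. For $r_0,\dots,r_T\in(0,1]$ put $b_k=\sqrt{d_A}\sum_{j\le k}L^jr_j$ and $b_{-1}=0$. We claim that
$$U_k\ge(r_0\cdots r_k)^{d_A}(\psi_k-b_k)_+.\tag{4}$$
The case $k-1$ and Jensen's inequality give
$$U_k(x)\ge(r_0\cdots r_{k-1})^{d_A}\int_{\mathcal A}(\varphi_k(x,a)-b_{k-1})_+\,da,$$
and for $k=0$ this holds with equality. Some cube of side $r_k$ inside $\mathcal A$ contains a maximizer of $\varphi_k(x,\cdot)$. On that cube, $\varphi_k(x,\cdot)\ge\psi_k(x)-\sqrt{d_A}L^kr_k$. This proves (4).

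Choose $r_k=\min\{1,e^{-\bar\ell}\gamma^{-T}L^{-k}\}$. Then $\gamma^Tb_T\le\varepsilon/(3H)$, and
$$-\log(r_0\cdots r_T)=\sum_{k=0}^T(\bar\ell-Tg+k\lambda)_+.$$
Since $Tg\le\bar\ell$, the indices with $\bar\ell-Tg+k\lambda\ge0$ form an interval $\{0,\dots,K\}$ with $K\le T$. Replacing $T$ by $K$ in these terms bounds the sum by
$$(K+1)\big(\bar\ell-(g-\lambda/2)K\big)\le\kappa_{\rm LP}\bar\ell^2+\max\{1,\lambda/(2g)\}\,\bar\ell\le\frac{\log G}{d_A},$$
where we used (3) and $K\le\bar\ell/g$.

By (4), $\gamma^T\mathbb E^\pi\varphi(x_T,a_T)\le\varepsilon/(3H)+G\langle\nu_0,U_T\rangle$. Times $T\ge H$ contribute at most $\gamma^H\le\varepsilon/3$ to $\langle\mu^\pi,\varphi\rangle$. Summing over $T$ and using $\varphi\le1$ gives
$$R(\varphi)\le2\varepsilon/3+HG\,\mathbb P_H(\varphi>0).\qquad∎$$

The lower bound uses a shift register that records recent actions. We add to every cost the penalty $p(a)=(a^{(1)}-1/2)_+$, where $a^{(1)}$ is the first coordinate of $a$, so that no admissible cost is trivial.

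**Proposition 4.2 (Lower bound).** Both $\log N_{\rm LP}(\varepsilon)$ and $\log N_{\rm DP}(\varepsilon)$ are at least $(\kappa_{\rm LP}-o(1))\,d_A\ell^2$. This holds even for deterministic dynamics and a known expert policy.

*Proof.* Fix $L_0\in(0,L)$, and let $\lambda_0=\log L_0$ and $b=\min\{1,(L^2-L_0^2)^{1/2}\}$. Fix $0<\tau<1/\max\{g,2g-\lambda_0\}$, and put
$$T=\lfloor\tau\ell\rfloor,\qquad r=\frac{3\varepsilon}{(1-\gamma)\,b\,\gamma^{T+1}}.$$
We have $\log(L_0^k/r)=\ell-Tg+k\lambda_0-O(1)$. By the choice of $\tau$, this tends to infinity uniformly in $0\le k\le T$. So for small $\varepsilon$ we have $4r\le L_0^k$ for all such $k$.

*The model.* A state is a pair $(\xi,\zeta)$ with $\xi=(\xi_1,\dots,\xi_T)$, $\xi_k\in[0,L_0^k]^{d_A}$ and $\zeta\in[0,1]^2$. The initial state is 0. The hidden parameters are a uniform $J\in\{1,2\}$ and an independent target $\xi^\star$. The target is uniform on the grid in which each coordinate of $\xi_k^\star$ lies in $\{2r,4r,\dots\}\cap[0,L_0^k/2]$. The dynamics are
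$$\xi'=L_0\,(a,\xi_1,\dots,\xi_{T-1}),\qquad\zeta'=b\,(r-\|\xi-\xi^\star\|)_+\,e_J.$$
They satisfy (A2) because $L_0^2+b^2\le L^2$.

Let $u_j=-\zeta_j$ and $c_j=p(a)-\zeta_j$ for $j=1,2$, and let $\Theta=\Delta\times\Delta$. The expert always plays 0. It remains at the origin, so demonstrations carry no information. For $\theta=(e_{3-J},e_{3-J})$ we have $f_\theta=p$, and hence $\varepsilon_0=0$.

*The bound.* A policy with actions in $[0,1/2]^{d_A}$ can reach $\xi^\star$ at time $T$. It never pays a positive cost, and it has $\zeta_J=br$ at time $T+1$. Therefore
$$\operatorname{gap}(c_\alpha)\ge\alpha_J(1-\gamma)\gamma^{T+1}br=3\varepsilon\alpha_J,$$
and success requires $\alpha_J<1/2$.

Outside $S=\{\|\xi-\xi^\star\|<r\}$ the dynamics do not depend on $(J,\xi^\star)$. These sets are disjoint for distinct targets. By Lemma 3.1 the number of calls is at least half the number of targets. The logarithm of the number of targets is at least
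$$d_A\sum_{k=1}^T\log\frac{L_0^k}{8r}=d_A\big(\tau-(g-\lambda_0/2)\tau^2\big)\ell^2-O(\ell).$$
Let $\tau$ increase to its upper limit, let $L_0$ increase to $L$, and use (3). Withholding the value basis cannot help the learner, so the bound also applies to $N_{\rm DP}$. ∎

**Remark 4.1 (Curse of dimensionality).** With $T$ fixed, the same construction requires $\Omega(\varepsilon^{-Td_A})$ calls in state dimension $Td_A+2$. In fixed dimension, the exponent $d$ of [1] is therefore correct up to an additive $O(d_A)$. The growth stops once the state dimension is of order $d_A\log(1/\varepsilon)$. In this construction $\mu^{\rm E}$ is a point mass, so constraints sampled from the expert's occupancy measure never reveal $J$.

### 4.2 The case of no value basis

Without a value basis, one can estimate the gap of all admissible costs at once. We use the following inequality [23, Theorem 2.1]: for independent centered random variables $Z_i$ and $q\ge2$,
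$$\Big\|\sum_iZ_i\Big\|_{L^q}^2\le(q-1)\sum_i\|Z_i\|_{L^q}^2.\tag{5}$$

**Proposition 4.3 (Estimating all gaps).** For any expert, with probability at least $1-\delta$, one can estimate $\operatorname{gap}(c_\alpha)$ within $\varepsilon/2$ simultaneously for all admissible costs. The number of calls is at most
$$\big(n_c+\log(1/\delta)\big)\exp\big(\kappa_{\rm DP}\,d_A\ell^2+O(\ell\log\ell)\big).$$

*Proof.* Fix an admissible cost $c$. Let $V=\min_aQ$ solve the normalized Bellman equation $Q=(1-\gamma)c+\gamma\mathsf PV$. Then $|V|,|Q|\le1$ and $\inf_\pi\langle\mu^\pi,c\rangle=\langle\nu_0,V\rangle$.

*Action grids.* Put $\Gamma=\max\{L,1/\gamma\}$. Let $\mathcal A_h$ be a $\Gamma^{-h}$-net of $\mathcal A$ with at most $(2\sqrt{d_A}\,\Gamma^h)^{d_A}$ points. The $h$-th value iterate $Q_h$, started at $Q_0=0$, is within $\gamma^h$ of $Q$. Its Lipschitz constant is at most $\sum_{j<h}(\gamma L)^j\le h(\gamma\Gamma)^h$. Hence
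$$0\le\min_{a\in\mathcal A_h}Q(x,a)-V(x)\le(h+2)\gamma^h.\tag{6}$$

*The estimator.* Let $H$ be the least positive integer with $3(H+1)^2\gamma^H\le\varepsilon/64$, so that $H=\ell/g+O(\log\ell)$. Put $q=2+\max_{h\le H}\log|\mathcal A_h|$ and $k_i=\lceil144\,qH^3\gamma^{-2i}\rceil$. Define $\hat V_0=0$ and
$$\hat V_h(x)=\min_{a\in\mathcal A_h}\big\{(1-\gamma)c(x,a)+\gamma Z_a\big\},\qquad
Z_a=\sum_{j=1}^{h-1}\frac1{k_{h-j}}\sum_{i=1}^{k_{h-j}}\big(\hat V_j-\hat V_{j-1}\big)(x'_{a,j,i}).$$
The states $x'_{a,j,i}$ are independent draws from $\mathsf P(\cdot|x,a)$, and every recursive evaluation uses fresh samples.

*Error.* Let $E_h=\max_{j\le h}\gamma^{-j}\sup_x\|\hat V_j(x)-V(x)\|_{L^q}$, so that $E_0\le1$. The expectation of $Z_a$ telescopes to $\int\mathbb E\hat V_{h-1}\,d\mathsf P(\cdot|x,a)$. It is therefore within $\gamma^{h-1}E_{h-1}$ of $\mathsf PV(x,a)$.

A centered summand of level $j$ has $L^q$ norm at most $4\gamma^{j-1}E_{h-1}$. By (5),
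$$\|Z_a-\mathbb EZ_a\|_{L^q}^2\le q\sum_{j=1}^{h-1}\frac{16\gamma^{2j-2}E_{h-1}^2}{k_{h-j}}\le\Big(\frac{\gamma^{h-1}E_{h-1}}{3H}\Big)^2.$$
Taking the maximum over $a\in\mathcal A_h$ multiplies the norm bound by at most $|\mathcal A_h|^{1/q}\le3$. Together with (6), this gives
$$E_h\le H+2+(1+1/H)E_{h-1}.$$
Thus $E_H\le3(H+1)^2$, and $\mathbb E|\hat V_H(x)-V(x)|\le\varepsilon/64$ for all $x$.

*Calls.* The number $C_h$ of calls in one evaluation of $\hat V_h$ satisfies
$$C_h\le|\mathcal A_h|\sum_{j=1}^{h-1}k_{h-j}(1+C_j+C_{j-1}).$$
Since $k_i\le288\,qH^3\gamma^{-2i}$, induction gives $C_h\le(864\,qH^4\gamma^{-2})^h\prod_{j=1}^h|\mathcal A_j|$. As $q=O(H)$,
$$\log C_H\le\tfrac12d_AH^2\log\Gamma+O(H\log H)=\kappa_{\rm DP}\,d_A\ell^2+O(\ell\log\ell).$$

*All costs.* Average $\hat V_H$ over $\lceil(64/\varepsilon)^2\rceil$ draws from $\nu_0$. The mean absolute error is at most $\varepsilon/32$, so the average is within $\varepsilon/8$ of $\langle\nu_0,V\rangle$ with probability at least $3/4$.

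The simulated states do not depend on $c$. The median of $O(n_c\log(17/\varepsilon)+\log(1/\delta))$ repetitions is therefore this accurate on a whole $(\varepsilon/8)$-net of the admissible $\alpha$, with probability $1-\delta/2$. The demonstrations give all $\langle\mu^{\rm E},c_\alpha\rangle$ within $\varepsilon/8$ with probability $1-\delta/2$. Since the gap is 2-Lipschitz in $\alpha$ for $\|\cdot\|_1$, the estimate at a nearest net point has error at most $\varepsilon/2$. ∎

When $\gamma L<1$, a shift register cannot store early actions precisely enough to match this bound. The next construction stores nothing for more than one step. Each state has hidden keys, and playing a key earns a voucher that pays for a key at the next state. To recognize a key, the learner must solve the same problem at a new random state.

**Proposition 4.4 (Lower bound without a basis).** Let $\rho=\min\{L,1\}$ and $T\ge1$. If $\varepsilon<(1-\gamma)\rho\gamma^{T+1}/(64T)$, then
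$$N_{\rm DP}(\varepsilon)\ge N_T:=4^{-(T+1)}\gamma^{-d_AT(T+1)/2}.$$

*Proof.* *Actions.* Put $r_h=\gamma^h/(16T)$ and $K_h=(2\lfloor\gamma^{-h}\rfloor)^{d_A}\ge\gamma^{-hd_A}$. In $[0,1/2]^{d_A}$ choose $2T$ cubes of side $1/(4T)$ with disjoint interiors. Index them by a *level* $h\in\{1,\dots,T\}$ and a *sign* $z\in\{\pm1\}$. In each cube of level $h$ place $K_h$ disjoint open balls of radius $r_h$. For such a ball $B$, let $\varphi_B(a)$ be the distance from $a$ to the complement of $B$.

*States and keys.* Let $\Omega$ be a finite Euclidean set with mutual distances in $[1,4]$ and $|\Omega|\ge16N_T^2$. A volume argument provides one in dimension $O(\log|\Omega|)$. A state is a pair $(w,\sigma)$ with $w\in\Omega$ and a voucher $\sigma=(\sigma_0,\dots,\sigma_T)\in[-1,1]^{T+1}$.

Independently for each $w$ and each $h\ge1$, draw a key $B_h(w)$ uniformly from the $2K_h$ balls of level $h$. Let $z_h(w)$ be its sign, and put $z_0(w)=1$. The initial state is $x_0=(w_0,\rho r_{T+1}e_T)$ for a fixed $w_0$. Let $J=1$ if $z_T(w_0)=1$, and $J=2$ otherwise.

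*Dynamics.* The next point $w'$ is uniform on $\Omega$. If $a$ lies in no ball, then $\sigma'=0$. If $a$ lies in a ball $B$ of level $h$, then
$$\sigma'=\pm\,\rho\,z_{h-1}(w')\,\varphi_B(a)\,e_{h-1},$$
with the plus sign exactly when $B=B_h(w)$.

For fixed $w'$, the vector $\sigma'$ is $\rho$-Lipschitz in $a$ and independent of $\sigma$. Changing $w$ moves it by at most $2\rho r_1\le\rho$. Coupling through the same $w'$ proves (A2).

*Costs.* If $a$ lies in a ball $B$ of level $h$ and sign $z$, define its price as
$$\operatorname{pr}(\sigma,a)=\big(\gamma\rho\varphi_B(a)-(z\sigma_h)_+\big)_+.$$
Otherwise the price is zero. Let
$$c_1=\tfrac12\big(\operatorname{pr}(\sigma,a)-(\sigma_0)_++p(a)\big),$$
and let $c_2$ be the same function with $\sigma_T$ replaced by $-\sigma_T$. Both satisfy (A3) and do not depend on the keys. The vector $\alpha$ ranges over $\Delta$. The expert always plays 0. It pays nothing, and its trajectories are independent of the keys.

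*The expert is optimal for $c_{3-J}$.* Suppose $J=2$, and put
$$u(w,\sigma)=-\sum_{h=0}^T(z_h(w)\sigma_h)_+.$$
Then $\mathsf Pu=-\rho\varphi_B(a)$ if $a$ lies in a key $B=B_h(w)$, and $\mathsf Pu=0$ otherwise. In the first case, $\operatorname{pr}(\sigma,a)+(z_h(w)\sigma_h)_+\ge\gamma\rho\varphi_B(a)$. Hence $2c_1-u+\gamma\mathsf Pu\ge0$ everywhere. Since $u(x_0)=0$, (1) gives $\langle\mu^\pi,c_1\rangle\ge0$ for all $\pi$. For $J=1$, replace $\sigma_T$ by $-\sigma_T$ in $u$; this leaves $\mathsf Pu$ unchanged because $\sigma'_T=0$.

*Success reveals $J$.* Consider the policy that plays the center of $B_{T-t}(w_t)$ at times $t<T$, and 0 afterwards. At time 0 it pays nothing under $c_J$ and $\rho r_{T+1}/2$ under $c_{3-J}$. At times $0<t<T$ its voucher has the sign of the key and size $\rho r_{T-t+1}=\gamma\rho r_{T-t}$, so it pays nothing. At time $T$ it gains $\rho r_1/2$, whose discounted value is $\rho r_{T+1}/2$. Therefore
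$$\operatorname{gap}(c_\alpha)\ge\alpha_J(1-\gamma)\rho r_{T+1}/2.$$
By hypothesis $(1-\gamma)\rho r_{T+1}/2>2\varepsilon$. A successful output has $\alpha_J<1/2$ and so determines $J$. By Lemma A.1, doing this with probability $3/4$ requires at least $N_T$ calls. ∎

*Proof of Theorem 4.1.* Apply Proposition 4.1 with $\varepsilon/(6\Lambda)$ in place of $\varepsilon$, and then Proposition 3.1 with the sample averages of Section 2. This gives
$$\log N_{\rm LP}\le\kappa_{\rm LP}\,d_A\ell^2+O(\ell\log\ell),$$
which Proposition 4.2 matches.

Minimizing the estimated gap over the net in Proposition 4.3 gives the upper bound on $N_{\rm DP}$. For $\lambda\ge g$, Proposition 4.2 matches it. For $\lambda\le g$, the largest $T$ allowed in Proposition 4.4 is $\ell/g-O(\log\ell)$, which gives
$$\log N_{\rm DP}\ge\frac{d_A\ell^2}{2g}-O(\ell\log\ell).$$

The proof of Proposition 4.3 also solves the forward problem. In both hard families, the optimal value of $c_1$ is 0 when $J=2$ and is below $-2\varepsilon$ when $J=1$. An $\varepsilon$-accurate estimate thus determines $J$, and the same lower bounds apply. ∎

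The upper bounds do not need exact realizability. In general (SP) returns a cost of gap at most $\varepsilon_0+\varepsilon$, and Proposition 4.3 returns one within $\varepsilon$ of the smallest admissible gap.

**Remark 4.2 (What the linear program saves).** For $\gamma L<1$, Theorem 4.1 gives $N_{\rm LP}=N_{\rm DP}^{\,g/(2g-\lambda)+o(1)}$. This is a square root when $L=1$.

For contracting dynamics the saving is larger. Fix $L<1$, put $\varepsilon=(1-\gamma)^3$, and let $\gamma\to1$. Since $\kappa_{\rm LP}\le1/(2\log(1/L))$, Propositions 3.1 and 4.1 give $\log N_{\rm LP}=O(\log^2\frac1{1-\gamma})$. Proposition 4.4 with $T=\lceil4/g\rceil$ gives $\log N_{\rm DP}=\Omega(\frac1{1-\gamma})$. The LP is then quasi-polynomial in the horizon, while every method without a value basis is exponential in it.

## A Supplementary material

### A.1 The number of calls needed to find the sign of the first key

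**Lemma A.1.** In the model of Proposition 4.4, an algorithm that makes at most $N<N_T$ calls determines $z_T(w_0)$ with probability less than $3/4$.

*Proof.* *Reduction to a tree.* Demonstrations are independent of the keys, so we treat them as internal randomness. At the $i$-th call, at most $2i$ points of $\Omega$ have been named, counting $w_0$, the queried points and the earlier answers. The probability that some call returns a named point is at most $2N^2/|\Omega|\le1/8$. At this cost in success probability, we may assume that every call returns a new point.

A call at $w$ with an action in a ball of level $h$ joins the vertex $(w,h)$ to a new vertex $(w',h-1)$. These edges form a forest. Components other than that of the root $(w_0,T)$ involve independent keys, so the algorithm could simulate them itself. We discard them.

In the remaining tree, a vertex of level $h\ge1$ has $2K_h$ *branches*, one for each ball. Each branch has countably many potential children, and a call on the branch uncovers the next one. Label a child 1 if its branch is the key of its parent, and 0 otherwise.

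The only informative part of an answer is the sign of the voucher. At a leaf, that is at level 0, this sign reveals the label. At higher levels it is uniform and independent of the label. The key of the child is then uniform among the balls with the displayed sign if the label is 1, and among those with the opposite sign if the label is 0. For the root, take the displayed sign to be $+1$ and define its label by the same rule. The task is to find this uniform label.

We generate the labels as follows. At each vertex of positive level, independently choose two uniform *special* branches, one of each sign. The key is the special branch with the displayed sign if the vertex has label 1, and the other special branch otherwise.

Call a leaf *critical* for an ancestor $v$ if the path from $v$ to it uses only special branches. A leaf is critical for itself. A nonspecial branch always passes label 0, so only leaves critical for $v$ depend on the label of $v$. Say that $v$ is *hit* when a leaf critical for it is uncovered.

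*One level.* We claim that every vertex $v$ of level $h\ge1$ satisfies
$$\Pr[v\text{ is hit}]\le\frac4{K_h}\,\mathbb E[\text{number of children of }v\text{ that are hit}].\tag{7}$$
Condition on all randomness except the two special branches of $v$. Consider a reference run, stopped after at most $N$ calls, in which all children of $v$ have label 0. List the branches of $v$ in the order in which they first have a hit child in this run. Let $m$ be the length of the list.

The true run makes the same calls as the reference run, up to and including the first call that hits a child on a special branch. Thus $v$ is hit exactly when the list contains a special branch. This has probability at most $\min\{1,m/K_h\}$.

With probability at least $1/2$, none of the first $\min\{m,K_h/2\}$ listed branches is special. In that case the true run hits at least that many children. The expected number of hit children is therefore at least
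$$\tfrac12\min\{m,K_h/2\}\ge\tfrac{K_h}4\min\{1,m/K_h\},$$
which proves (7).

*All levels.* Sum (7) over the vertices of each level. At most $N$ leaves are uncovered, so
$$\Pr[\text{the root is hit}]\le N\prod_{h=1}^T\frac4{K_h}\le\frac N{4N_T}<\frac14.$$
The runs for the two labels of the root coincide until the root is hit. If it is never hit, the answer is correct with probability $1/2$. Including the cost of the reduction, the success probability is less than $\frac12+\frac18+\frac18=\frac34$. ∎
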